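# Replica symmetry breaking inside the clusters of random linear Boolean equations near the clustering threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of a random $k$-XORSAT formula split into clusters at a density of equations $\alpha_d$. Mora and Mézard computed the distribution of distances between clusters by the cavity method, assuming that each cluster is replica symmetric. We prove that, for every $k\ge3$, this computation is not exact in an interval of densities just above $\alpha_d$: two typical clusters are strictly farther apart than predicted. More generally, we study a typical cluster at temperature $T$, with the Hamming weight as energy. The replica symmetric potential is wrong when $\max(1,T)\sqrt{\alpha-\alpha_d}$ is small. It is exact, throughout the clustered phase, when $T\sqrt{\alpha-\alpha_d}$ exceeds a constant times $\ln[2/(\alpha-\alpha_d)]$.

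## I. Introduction

In many random constraint satisfaction problems the set of solutions splits, well before it becomes empty, into exponentially many distant clusters. The cavity method describes this phase in two stages. Each cluster is treated as a simple state obeying replica symmetric (RS) equations, and a statistical analysis is then made over the clusters. This picture is on its firmest ground for random XORSAT, where both the satisfiability threshold [2, 3] and the decomposition into well-connected clusters [4–6] are established rigorously.

Mora and Mézard [1] used this scheme to compute the number of clusters at each distance from a given solution. They assume that a single cluster remains RS when its solutions are weighted by their distance to the reference solution, and they expect the outcome to be exact in the thermodynamic limit. The assumption is natural, since a cluster is an affine space described by a triangular system of equations.

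In this paper we show how far it can be made rigorous. For every $k\ge3$, it fails just above the clustering threshold $\alpha_d$, and the predicted distance between typical clusters is then too small. A bias of order $\sqrt{\alpha-\alpha_d}$ per variable is enough to cause the failure. This scale is optimal up to a logarithmic factor.

The splitting of a glassy state into sub-states goes back to Gardner [7], and has been studied non-rigorously in diluted models [8, 9]. Cavity computations also find replica symmetry breaking in the search for the closest word of a sparse code [10]. The closest rigorous works are those of Toninelli [11], on the Sherrington–Kirkpatrick model, and of Bartha, Sun and Zhang [12], on regular $k$-NAE-SAT with large $k$, deep in the unsatisfiable phase. We borrow their strategy of perturbing an interpolation bound, here that of [13, 14]. The recent proofs of the Mézard–Parisi formula for classes of diluted models [15] give a variational principle, but do not decide when its RS value is optimal. To our knowledge, the failure of the RS description within XORSAT clusters has not been shown before.

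The difficulty is that the RS equation has no explicit solution and may have many. We treat all its solutions together. At $\alpha_d$, the equations that tie together exactly two unfrozen variables form a critical graph, as in the analysis of rearrangements by Montanari and Semerjian [16]. We show that this forces the cavity fields to have heavy tails, and that these tails make every solution unstable.

Section II fixes notations and states the result. Section III describes the formula that governs one cluster, and Section IV derives an instability criterion. Section V bounds the tails of the fields, and Section VI verifies the criterion. Section VII treats the region where the RS prediction holds. Section VIII discusses what remains open.

## II. Notations and definitions

Let $A$ be a Boolean matrix with $N$ columns and $M=\lfloor\alpha N\rfloor$ independent rows, or *checks*, each uniform among the rows of weight $k\ge3$. Distances between solutions of $A\mathbf x=\mathbf y$ are weights in $\ker A$, so we work with $\ker A$ and with spins $\sigma_i=(-1)^{x_i}$. We write w.h.p. for "with probability tending to one as $N\to\infty$". Positive constants $c,C$ depend only on $k$.

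The *core* is the largest set of checks in which no variable occurs exactly once. It is what remains after leaf removal. A *cluster* is the set of all solutions with a given restriction to the core variables. Starting from the core variables, repeatedly add any variable that is the last one missing from some check. The resulting set $B$ consists of the *frozen* variables, and the other $n=N-|B|$ variables are *floppy*. A check is *inner* if it lies within $B$, and *outer* otherwise.

The clustering threshold is $\alpha_d=\min_{\lambda>0}\lambda/[k(1-e^{-\lambda})^{k-1}]$. It is largest for $k=3$, where it equals $0.8184\ldots$ For $\alpha>\alpha_d$, let $\lambda$ be the largest root of $\lambda=k\alpha(1-e^{-\lambda})^{k-1}$, and put $v=e^{-\lambda}$, $q=1-v$. We always take $\alpha_d<\alpha<\alpha_c$, where $\alpha_c$ is the satisfiability threshold. Two facts are known to hold w.h.p.:

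- **(F1)** $A$ has rank $M$ [2, 3].
- **(F2)** $n=vN+o(N)$, and there are $\alpha(1-q^k-kq^{k-1}v)N+o(N)$ outer checks [4]. In that paper $B$ is called the backbone.

Define
$$\gamma_j=k\alpha\binom{k-1}{j-1}v^{j-1}q^{k-j}\quad(2\le j\le k),\qquad \kappa=\gamma_2=1-\delta,\qquad \gamma=\sum_{j\ge3}\gamma_j .$$
One has $\kappa=(k-1)\lambda/(e^\lambda-1)$ and $\delta=d\ln\alpha/d\ln\lambda$. As a function of $\lambda$, $\delta$ has a simple zero at the threshold. Hence
$$c\sqrt{\alpha-\alpha_d}\le\delta\le C\sqrt{\alpha-\alpha_d}.\tag{1}$$

The inequality $e^{2.5(k-2)/(k-1)}-1<2.5(k-2)$ is checked directly for $k\le6$ and is clear for $k\ge7$. Since $\kappa<1$, it gives $\lambda>2.5(k-2)/(k-1)$, and thus $(k-2)v/q<0.4$. Using $\sum_{j\ge2}(j-1)\gamma_j=k(k-1)\alpha v=\kappa(1+v/q)^{k-2}$ and $\gamma_{j+1}/\gamma_j=(k-j)v/(jq)$, we get
$$\sum_{j\ge3}(j-1)\gamma_j<\tfrac12,\qquad \gamma<\tfrac14,\qquad \gamma_3\ge0.86\,\gamma.\tag{2}$$

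For $T>0$ and $b=\pm1$, the *potential* of a cluster $\mathbf c$ is
$$\phi_{\mathbf c}=\frac TN\ln\sum_{\sigma\in\mathbf c}\exp\Big(\frac bT\sum_i\sigma_i\Big).$$
All quantities at $T=0$ are defined as limits. If $Nx_{\mathbf c}$ and $NX_{\mathbf c}$ are the smallest and largest weights in $\mathbf c$, then at $T=0$ the potential is $1-2x_{\mathbf c}$ for $b=1$ and $2X_{\mathbf c}-1$ for $b=-1$. By linearity, $Nx_{\mathbf c}$ is the distance from $\mathbf c$ to the cluster of $\mathbf 0$.

To write the cavity prediction, set $\ell(x)=T\ln\cosh(x/T)$ and
$$x\boxplus y=\tfrac12[\ell(x+y)-\ell(x-y)],\qquad \chi(x,y)=\ell(x+y)-\ell(x)-\ell(y)-T\ln2 .$$
Thus $\tanh\frac{x\boxplus y}T=\tanh\frac xT\tanh\frac yT$, and $|x\boxplus y|\le\min(|x|,|y|)$.

In the *Poisson tree*, each variable has Poisson($\gamma_j$) child checks of size $j$, called $j$-checks. Each has $j-1$ child variables and a sign $J$, which is uniform in $\pm1$ if $j<k$ and equals $1$ if $j=k$. The RS equation asks for a law $P$ on $\mathbb R$ such that
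$$h=b+\sum_a u_a,\qquad u_a=J_a\,(h_{a,1}\boxplus\cdots\boxplus h_{a,j_a-1})\tag{3}$$
has law $P$ when the $h_{a,i}$ are independent with law $P$. The sum runs over the checks at the root. With $u^{(j)}$ the bias of a $j$-check, independent of $h$, the Bethe potential is
$$\mathcal B(P)=T\ln2+\mathbb E\Big[\ell\Big(b+\sum_au_a\Big)-\sum_a\big(\ell(u_a)+T\ln2\big)\Big]-\sum_{j\ge2}\frac{j-1}j\gamma_j\,\mathbb E\chi(h,u^{(j)}).\tag{4}$$
These are the single-cluster equations of [1, Sec. IV], averaged over the formula and over unbiased frozen values. They predict $\phi_{\mathbf c}\to v\mathcal B(P)$ for a typical cluster. Solutions of (3) exist and have finite mean, as shown in Section V.

**Theorem.** *For every $k\ge3$ there are $c_k,C_k>0$ such that the following holds. Let $\alpha_d<\alpha<\alpha_c$, $\varepsilon=\alpha-\alpha_d$, $T\ge0$ and $b=\pm1$.*

*(a) If $\max(1,T)\sqrt\varepsilon\le c_k$, then for every solution $P$ of (3) there is $\eta>0$ such that, w.h.p., all but a fraction $e^{-\eta N}$ of the clusters satisfy $\phi_{\mathbf c}\le v\mathcal B(P)-\eta$.*

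*(b) If $T\sqrt\varepsilon\ge C_k\ln(2/\varepsilon)$, or if $k(k-1)\alpha v<1$, then (3) has a unique solution $P$, and $\phi_{\mathbf c}\to v\mathcal B(P)$ in probability for a uniformly chosen cluster.*

Take $T=0$ and $b=1$. At Parisi parameter $y=0$, the equations of [1, Sec. VI] reduce to (3) and (4). They predict that the complexity $\Sigma_m(x)$ of clusters at distance $x$ equals the total complexity at $x^{\rm cav}=[1-v\mathcal B(P)]/2$. For $\varepsilon\le c_k^2$, part (a) shows instead that the clusters with $x_{\mathbf c}<x^{\rm cav}+\eta/2$ are an exponentially small fraction of the total. In the same way, the case $b=-1$ shows that the typical $X_{\mathbf c}$ is overestimated.

## III. The floppy part as a random formula

Let $\mathcal H$ record the set $B$ and the labels and contents of the inner checks. We consider only values of $\mathcal H$ obeying (F2). Clusters correspond one-to-one to the solutions of the inner checks on $B$, so $\mathcal H$ determines their list.

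Within a cluster, an outer check $a$ requires the product of its floppy spins to be $J_a=\prod_{i\in a\cap B}\sigma_i$. These constraints form the *floppy formula*. Let $\mathbb Q$ be the law under which the outer checks are independent and uniform among the $k$-sets with at least two floppy variables.

**Lemma 1.** *Given $\mathcal H$, the outer checks have law $\mathbb Q$ conditioned on the floppy formula having an empty core. This event has $\mathbb Q$-probability $e^{-o(N)}$.*

This description of the floppy part comes from [4]. We include a proof.

*Proof.* By construction, each outer check has at least two floppy variables. Suppose the floppy formula has a nonempty core. Add to it the core of $A$. Then, whenever a frozen variable outside the core is covered, add the check that froze it. Every covered variable ends up covered at least twice, which contradicts the maximality of the core of $A$.

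Conversely, replace the outer checks by any others with these two properties. Leaf removal deletes them all, and they freeze nothing. So $\mathcal H$ is unchanged, which proves the first claim.

Under $\mathbb Q$, the graph of the floppy formula converges locally to the Poisson tree. The probability that a variable is still constrained by its descendants after $t$ rounds of leaf removal obeys
$$p_{t+1}=1-\exp\Big(-\sum_j\gamma_jp_t^{j-1}\Big),\qquad p_0=1.\tag{5}$$
It tends to zero, because $-\ln(1-p)\ge p+p^2/2>\kappa p+\gamma p^2$ for $p>0$. So w.h.p. the core has $o(N)$ checks. Also, w.h.p. at least $2cN$ floppy variables lie in no check.

Fix a small $\zeta>0$ and resample a uniformly chosen set of $\lfloor\zeta N\rfloor$ outer checks. This preserves $\mathbb Q$. The set contains the core with probability at least $\binom M{\lfloor\zeta N\rfloor}^{-1}$. With probability at least $c^{\zeta N}$, each new check in turn contains a floppy variable unused so far. The new formula then has an empty core. Letting $\zeta\to0$ proves the second claim. ∎

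Write $\mu_{\mathbf c}=N^{-1}\sum_{i\in B}\sigma_i$ for the frozen magnetization of a cluster.

**Lemma 2.** *For a uniformly chosen cluster, $\mu_{\mathbf c}\to0$ in probability. If moreover $\alpha\le0.82$, then for each $\zeta>0$, w.h.p., the fraction of clusters with $|\mu_{\mathbf c}|>\zeta$ is exponentially small.*

*Proof.* All clusters have the same size, so we may use the uniform average $\langle\cdot\rangle$ on $\ker A$. A product of spins has average $1$ if its index vector lies in the row space, and $0$ otherwise. The moments of $\mu_{\mathbf c}$ are therefore at most those of $\bar\mu=N^{-1}\sum_{i\le N}\sigma_i$.

Up to $O(1/N)$, $\mathbb E\langle\bar\mu^{2k}\rangle$ is the probability that the sum of two new rows lies in the row space. This tends to zero by (F1), applied at a slightly larger density.

Next, since $|\ker A|\ge2^{N-M}$, for $t>0$ we have
$$\frac1N\ln\mathbb E\langle\cosh(tN\mu_{\mathbf c})\rangle\le\max_{0\le m\le1}\Big[tm-\frac{m^2}2-\frac{m^4}{12}+\alpha\ln(1+m^3)\Big]+o(1).$$
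Here $\ln(1+m^3)\le m^3/\sqrt{1+m^3}\le m^{9/4}/\sqrt2$. By the arithmetic-geometric mean inequality, $m^2/2+m^4/12\ge\frac47(\frac76)^{1/8}m^{9/4}\ge0.582\,m^{9/4}$. As $0.82/\sqrt2<0.58$, the bracket is at most $tm-cm^2\le Ct^2$. Markov's inequality with small $t$ finishes the proof. ∎

Under $\mathbb Q$, the floppy variables of a $j$-check are uniform and independent of its sign. For $j<k$, that sign has bias $O(|\mu_{\mathbf c}|)+o(1)$.

## IV. A one-step bound inside a cluster

The $k$-checks of the floppy formula are ferromagnetic, which obstructs the usual interpolation. We therefore interpolate only the 2-checks. By (2), the other checks form a subcritical graph and can be treated exactly.

Let $\mathcal C$ be the component of the root $o$ in the Poisson tree with its 2-checks deleted. Its number of variables $|\mathcal C|$ has exponential tails. Given the unrooted tree, the root is uniform, as for any local limit of finite components.

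Attach Poisson($\kappa$) *ports* to each variable. A port $p$ at the variable $i(p)$ carries a field $g_p$. Set
$$\Psi=T\ln\sum_{\sigma\text{ satisfying }\mathcal C}e^{b\sum_i\sigma_i/T}\prod_p\frac{e^{g_p\sigma_{i(p)}/T}}{2\cosh(g_p/T)} .$$
A *trial law* $\pi$ is an integrable law on unordered pairs $\{g^+,g^-\}$ with $|g^+-g^-|\le2$, invariant under negation. Each port receives an independent pair, and a fair coin selects its field from that pair. Let $\mathbb E'$ be the average over the coins only. With $g_1,g_2$ the fields of two independent ports, define
$$\mathcal P(y,\pi)=\mathbb E\Big[\frac{\ln\mathbb E'e^{y\Psi}}{y|\mathcal C|}\Big]-\frac\kappa{2y}\,\mathbb E\ln\mathbb E'e^{y\chi(g_1,g_2)} .$$

**Lemma 3.** *Let $\alpha\le0.82$, $y>0$, $yT<1$ and $\zeta>0$. Then w.h.p. all but an exponentially small fraction of the clusters satisfy $\phi_{\mathbf c}\le v\mathcal P(y,\pi)+\zeta$.*

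*Proof.* First let $T>0$. Allow each check of the floppy formula to be violated at an energy cost $\Omega$. Let $\Phi$ be $T$ times the logarithm of the resulting partition function. Then $\phi_{\mathbf c}\le|\mu_{\mathbf c}|+\Phi/N$.

Adding or changing one check changes $\Phi$ by at most $\Omega$. By Azuma's inequality, deviations of order $N$ from $\mathbb E_{\mathbb Q}\Phi$ have exponentially small probability, uniformly in $\mathbf c$. By Lemma 1 this remains true after conditioning. By Markov's inequality, w.h.p. they occur for an exponentially small fraction of the clusters.

Now consider the ideal formula with Poisson($n\gamma_j/j$) $j$-checks, on independent uniform variables, with the signs of the Poisson tree. By coupling, its mean $\Phi$ differs from $\mathbb E_{\mathbb Q}\Phi$ by at most $C\Omega|\mu_{\mathbf c}|N+o(N)$. In view of Lemma 2, it suffices to bound the ideal mean.

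We follow [13, 14]. Put $\rho=\tanh(\Omega/2T)$ and $f(s)=(1+\rho s)/(1+\rho)$. Add a state label $r$ with Poisson–Dirichlet weights $w_r$ of parameter $yT$. For each port, draw one pair from $\pi$, toss an independent coin for each $r$, and put $m^r=\tanh(g^r/T)$.

The partition function $Z_t$, a sum over $(\sigma,r)$ with weights $w_r$, contains the external field, the soft checks of size at least three, and the following factors, each with its own uniform sign $J$ and its own ports:

- Poisson($t\kappa n/2$) factors $f(J\sigma_i\sigma_{i'})$;
- Poisson($(1-t)\kappa n$) factors $f(J\sigma_im^r)$;
- Poisson($t\kappa n/2$) factors $f(Jm_1^rm_2^r)$.

Differentiating in $t$ and expanding the logarithms over replicas $(\sigma^1,r_1),(\sigma^2,r_2),\ldots$ gives
$$\frac d{dt}\mathbb E\ln Z_t=-\frac{\kappa n}2\sum_{l=2,4,\ldots}\frac{\rho^l}l\,\mathbb E\Big\langle\Big(\frac1n\sum_i\sigma^1_i\cdots\sigma^l_i-\mathbb E_m\,m^{r_1}\cdots m^{r_l}\Big)^2\Big\rangle\le0 .$$

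At both ends we use the standard identity $T\,\mathbb E\ln\sum_rw_re^{Y_r/T}=y^{-1}\ln\mathbb Ee^{yY}$ for bounded i.i.d. $Y_r$. At $t=1$ it gives $\mathbb E\Phi$ plus the soft version of $\frac{\kappa n}{2y}\mathbb E\ln\mathbb E'e^{y\chi}$. At $t=0$ the system factorizes over subcritical components. Each contributes at most a constant times its number of variables, checks and ports, so local convergence applies.

Thus $\limsup\mathbb E\Phi/n$ is at most the soft version of $\mathcal P(y,\pi)$. This tends to $\mathcal P(y,\pi)$ as $\Omega\to\infty$, by dominated convergence.

For $T=0$, bound the potential by its value at a small $T'>0$, with the same $y$ and $\pi$. Let $T'\to0$ and then $\Omega\to\infty$. ∎

Fix a solution $P$ of (3). Let $h,h_1,h_2,h_3$ be independent with law $P$, and let $P_s$ be the law of $\pm h$ with a uniform sign.

The support $\mathbb G$ of $P$ is a closed subgroup of $\mathbb R$ containing $\mathbb Z$. Indeed, $P$ has an atom at $b$, and adding a 2-check in (3) shows that $\mathbb G\pm\mathbb G\subseteq\mathbb G$.

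For a function of $(g,g')$, let $D$ denote its mixed difference over $g=x\pm\frac12$ and $g'=x'\pm\frac12$. Put
$$W(s,s',z)=T\ln\sum_{\sigma,\sigma'=\pm1}e^{(\sigma s+\sigma's'+\sigma\sigma'z)/T}.$$
For a finite symmetric measure $\nu$ on $\mathbb G+\frac12$, and with $J$ the sign of a 3-check, define
$$\begin{aligned}\mathcal Q(\nu)=\iint\nu(dx)\nu(dx')\,\mathbb E\Big[&\kappa\,\big(D\ell(g+g'+h)\big)^2-\big(D\ell(g+g')\big)^2\\&+2\kappa\gamma_3\,\big(DW(g+h_1,g'+h_2,Jh_3)\big)^2\Big].\end{aligned}\tag{6}$$

**Lemma 4.** *If $\mathcal Q(\nu)>0$ for some $\nu$, then there is a trial law $\pi$ such that $\mathcal P(y,\pi)<\mathcal B(P)$ for all small $y>0$.*

*Proof.* Suppose the port fields are independent with law $P_s$. Then the field at the root of $\mathcal C$ has law $P$, because $P$ solves (3) and $\mathcal C$ is finite. The Bethe formula is exact on a finite tree, and the root is uniform. Hence
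$$\mathbb E\big[\Psi/|\mathcal C|\big]-\tfrac\kappa2\mathbb E\chi(g_1,g_2)=\mathcal B(P).$$
Each coin changes $\Psi$ by at most $4$. So, for any trial law whose selected field has law $P_s$,
$$\mathcal P(y,\pi)=\mathcal B(P)+\frac y2V+O(y^2),\qquad V=\mathbb E\frac{\operatorname{Var}'\Psi}{|\mathcal C|}-\frac\kappa2\mathbb E\operatorname{Var}'\chi .$$
We construct such a law with $V<0$.

View $\nu$ as a measure on the pairs $\{x+\frac12,x-\frac12\}$. The integrand of (6) extends to a bounded continuous function of any two pairs of width at most $2$. Approximate $\nu$ by a symmetric measure with finite support. Then replace each endpoint by a sample of $P_s$ conditioned on a small interval around it, which is possible because the endpoints lie in $\mathbb G$. After scaling down, we may assume that $\mathcal Q(\nu)>0$ and that both marginals of $\nu$ are at most $P_s$.

A sample of $P_s$ can now be drawn as follows. With probability equal to the mass of $\nu$, the port is *marked*: it gets a pair from $\nu$, normalized, and a fair coin. Otherwise it gets a value from the remainder of $P_s$. In our trial law, the coin of each marked port is left to $\mathbb E'$ with probability $s$, and is otherwise tossed in advance. A port whose field is settled in advance has $g^+=g^-$.

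Let $\hat\Psi(U)$ be the Walsh coefficients of $\Psi$ in the coins of all marked ports. The average of $\operatorname{Var}'\Psi$ over the advance tosses and over the choice of remaining coins is $\sum_U\hat\Psi(U)^2[1-(1-s)^{|U|}]$. Write $D_p$ for the difference in the coin of $p$. Averaged over the coins, the first two terms in $s$ are
$$\frac s4\sum_p(D_p\Psi)^2-\frac{s^2}{16}\sum_{p<p'}(D_pD_{p'}\Psi)^2 .$$
The remainder has mean $O(s^3)$. The same expansion holds for $\chi$.

The ports form a Poisson process, so these sums can be computed by adding one or two independent ports. The factor $1/|\mathcal C|$ places the first at the root.

One added port changes $\Psi$ by $\chi(h,g)$. By the symmetry of $\nu$, the terms of order $s$ in $V$ therefore cancel.

At order $s^2$, the pair of added ports has weight $\kappa^2/2$, and the second is summed over the variables of $\mathcal C$. Every summand is a square, and we keep only two kinds. If the second port is at the root, the mixed difference is $D\ell(g+g'+h)$. If it shares a 3-check with the root, which happens $2\gamma_3$ times on average, the mixed difference is $DW(g+h_1,g'+h_2,Jh_3)$. Finally, $D\chi=D\ell(g+g')$. Therefore
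$$V\le-\frac{\kappa s^2}{32}\mathcal Q(\nu)+O(s^3),$$
which is negative for small $s$. ∎

## V. Tails of the cavity fields

We first check that (3) has a solution. Iterate the monotone recursion $\bar h=1+\sum_a\min_i\bar h_{a,i}$ from $+\infty$. Its limit is finite almost surely, by (5). The laws for which $|h|$ is stochastically dominated by this limit form a compact convex set, which (3) maps continuously into itself. The Schauder–Tychonoff theorem gives a fixed point.

For any solution, let $F(t)=\mathbb P(|h|>t)$. Taking the mean of $\min(|h|,t)$ in (3) gives $\delta\int_0^tF\le1+\gamma\int_0^tF^2$. Since $F\to0$, it follows that $\mathbb E|h|<\infty$.

We need bounds that are uniform as $\delta\to0$. Put $\tau=\max(1,T)$. Since $1-4^{-\gamma}>\gamma$ for $0<\gamma<\frac12$, we can fix $\theta\in(\frac12,1)$ such that
$$1-\theta<\gamma<1-4^{\theta-1}\tag{7}$$
on a closed interval $[\alpha_d,\alpha_d+c]$. In this section and the next, $\alpha>\alpha_d$ lies in this interval.

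**Lemma 5.** *For every $T\ge0$ and every solution of (3):*

*(i) $\int_0^\tau tF(t)\,dt\le C\tau$;*

*(ii) $F(t)\le C\tau^{\theta-1}t^{-\theta}$ for $t\ge\tau$;*

*(iii) $\int_0^xtF(t)\,dt\ge cx$ for $2\le x\le2/\delta$.*

*Proof.* Let $\xi$ be the right side of (3) without its 2-checks, and put $\psi(\omega)=\mathbb E(1-\cos\omega h)$. The 2-checks have uniform signs, so
$$\mathbb E(1-\cos\omega\xi)=1-(1-\psi)e^{\kappa\psi}\ge\tfrac12\psi^2.\tag{8}$$
For $\psi\le1$ the inequality follows from $(1-\psi)e^\psi\le1-\psi^2/2$. For $1\le\psi\le2$ the middle expression is at least $\psi$.

We shall integrate (8) against positive measures $\Pi(d\omega)$. If $\varphi(x)=\int(1-\cos\omega x)\,d\Pi$, then
$$\int(1-\cos\omega x)(1-\cos\omega y)\,d\Pi=\varphi(x)+\varphi(y)-\tfrac12\varphi(x+y)-\tfrac12\varphi(x-y).\tag{9}$$

(i) The function $\ell$ has this form, with $d\Pi=T\,d\omega/[\omega\sinh(\pi T\omega/2)]$ on $(0,\infty)$. For $\varphi=\ell$, the right side of (9) is exactly $\ell(x\boxplus y)$. Put $u=h_1\boxplus h_2$ and $\Lambda=\mathbb E\ell(u)<\infty$. Then (8) gives $\Lambda/2\le\mathbb E\ell(\xi)$.

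The integral representation also shows that $\sqrt\ell$ is subadditive. The variable $\xi-b$ is a sum of Poisson($\gamma$) terms, each stochastically dominated by $|u|$ in modulus. By Cauchy–Schwarz and (2),
$$\mathbb E\ell(\xi)\le3\ell(1)+\tfrac32(\gamma+\gamma^2)\Lambda\le3\ell(1)+\tfrac{15}{32}\Lambda .$$
Hence $\Lambda\le96\,\ell(1)\le96/\tau$. Since $\ell(x)\ge c\min(x^2/\tau,|x|)$, we obtain
$$\mathbb E\min(u^2,\tau|u|)\le C,\qquad\mathbb E|u|\le C.\tag{10}$$
For $T\le1$, claim (i) is trivial. For $T\ge1$, we have $\Lambda\ge\frac T2[\mathbb E\tanh^2(h/T)]^2$. So $\mathbb E\min(h^2,T^2)\le CT$, which is (i). In particular $F(\tau)\le C/\tau$.

(ii) Put $p=2\theta$, $\underline h=\min(|h_1|,|h_2|)$ and $Y=\mathbb E[\underline h^p;\,\underline h>\tau]$. This is finite because $\mathbb E|h|<\infty$. We integrate (8) against $\omega^{-1-p}d\omega$ on $(0,1/\tau)$.

On the whole half-line this measure gives $\varphi(x)=I_p|x|^p$, with $I_p>0$. For $0\le x\le y$, the right side of (9) increases with $y$, by concavity of $t^{p-1}$. It is therefore at least its value $(2-2^{p-1})I_px^p$ at $y=x$. Frequencies above $1/\tau$ contribute at most $4\tau^p$. Restricting to $\underline h>\tau$ gives
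$$\frac12\int_0^{1/\tau}\psi^2\,\omega^{-1-p}d\omega\ge(1-4^{\theta-1})I_pY-2\tau^pF(\tau)^2 .$$

On the other side, $\mathbb E\cos\omega\xi=e^{-a_1}\cos a_2$, where $a_1=\sum_{j\ge3}\gamma_j\mathbb E(1-\cos\omega u^{(j)})$ and $|a_2|\le\omega(1+\gamma\mathbb E|u|)\le C\omega$. So the left side of (8) is at most $a_1+C\omega^2$. Also,
$$\int_0^{1/\tau}(1-\cos\omega x)\,\omega^{-1-p}d\omega\le\min\big(I_p|x|^p,\;C\tau^{p-2}x^2\big).$$
We apply this with $|u^{(j)}|\le|u|\le\underline h$, using the first bound when $|u|>\tau$ and the second otherwise. By (10), the integral of the left side of (8) is at most $\gamma I_pY+C\tau^{p-2}$.

By (7) we conclude that $Y\le C\tau^{p-2}$. Since $t^pF(t)^2\le Y$ for $t\ge\tau$, this proves (ii).

(iii) We have $\xi=b$ with probability at least $e^{-\gamma}$. So the left side of (8) is at least $c\omega^2$ for $\omega\le1$. When $\psi\le1$, the middle expression is at most $\delta\psi+\psi^2$. Hence $\psi(\omega)\ge c\omega$ for $\delta\le\omega\le1$. Finally, $\psi(\omega)\le\omega^2\int_0^{2/\omega}tF(t)\,dt$. Take $\omega=2/x$. ∎

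## VI. Instability near the clustering threshold

We now prove part (a). By (1), its hypothesis makes $\delta\tau$ as small as we wish. In particular we may assume $\kappa\ge0.8$ and $\alpha\le0.82$. By Lemmas 3 and 4, it suffices to find $\nu$ with $\mathcal Q(\nu)>0$.

Let $m$ be the Haar measure on $\mathbb G$, or its translate on $\mathbb G+\frac12$, normalized to give mass one to $[0,1)$. For a scale $L$ to be chosen, take
$$\nu_L(dx)=w(x)\,m(dx),\qquad w(x)=\int_{x-1/2}^{x+1/2}e^{-|s|/L}\,ds .$$
The convolution of $m$ with the uniform law on a unit interval is Lebesgue measure. This lets us treat discrete and continuous $\mathbb G$ together.

Put $\Delta(z)=\ell(z+1)-2\ell(z)+\ell(z-1)$, so that $D\ell(g+g'+h)=\Delta(x+x'+h)$. Let $\|\cdot\|$ be the norm of $L^2(m)$. For $T>0$, $\Delta$ is the convolution of $(1-|z|)_+$ with $T^{-1}\cosh^{-2}(z/T)$. For all $T\ge0$ this gives $\Delta(z)\le C\tau^{-1}e^{-|z|/\tau}$, and $\Delta(z)\ge c/\tau$ for $|z|\le\tau/2$. Consequently
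$$\int\Delta(z)^2e^{-|z|/L}\,m(dz)\ge(1-C\tau/L)\,\|\Delta\|^2.\tag{11}$$

**The first two terms of (6).** Let $\mathcal A(z)=\int w(x)w(x+z)\,m(dx)$. By evenness,
$$\iint\Delta(x+x'+h)^2\,d\nu_L\,d\nu_L=\int\Delta(z)^2\,\frac{\mathcal A(z+h)+\mathcal A(z-h)}2\,m(dz).$$
The Cauchy–Schwarz and Jensen inequalities give $\mathcal A\le L$ and
$$\begin{aligned}\mathcal A(z)-\frac{\mathcal A(z+h)+\mathcal A(z-h)}2&\le\frac12\|w(\cdot+h)-w\|^2\\&\le\frac12\int\big(e^{-|s+h|/L}-e^{-|s|/L}\big)^2ds=\int_0^{|h|}\frac tLe^{-t/L}dt .\end{aligned}$$
These two terms therefore contribute at least
$$-\|\Delta\|^2\Big[\delta L+\int_0^\infty\frac tLe^{-t/L}F(t)\,dt\Big].\tag{12}$$

**The third term.** A 3-check with one large incoming field acts as a 2-check on its other variables. To quantify this, compute
$$\partial_s\partial_{s'}W=\frac1T\,\frac{1-e^{-4z/T}}{\big[\cosh\frac{s+s'}T+e^{-2z/T}\cosh\frac{s-s'}T\big]^2}.$$
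Since $\cosh\frac{s-s'}T\le e^{2|s|/T}\cosh\frac{s+s'}T$, this is at least $0.99\,\ell''(s+s')$ when $z\ge|s|+3T$. Integrate over a unit square, and use $W(s,s',z)=W(s,-s',-z)$ for negative $z$. We get
$$(DW)^2\ge0.98\,\Delta\big(x+h_1\pm(x'+h_2)\big)^2\qquad\text{if }|h_3|>|x+h_1|+4\tau,\tag{13}$$
where $\pm$ is the sign of $Jh_3$. By continuity this also holds at $T=0$.

By Lemma 5(ii), fix a constant $C_0$ with $F(C_0\tau)\le0.01$, and put $R=(C_0+5)\tau$. Keep only the event $|h_1|,|h_2|\le C_0\tau$, which has probability at least $0.98$. If $z$ is the argument of $\Delta$ in (13), then on this event $w(x')\ge w(x)e^{-(|z|+2C_0\tau)/L}$. Integrating over $x'$ with (11), we find that, once $L/\tau$ exceeds a constant,
$$\begin{aligned}\iint\mathbb E(DW)^2\,d\nu_L\,d\nu_L&\ge0.9\,\|\Delta\|^2\int w(x)^2F\big(|x|+(C_0+4)\tau\big)\,m(dx)\\&\ge\frac32\|\Delta\|^2\int_R^\infty e^{-2t/L}F(t)\,dt .\end{aligned}$$
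The last step uses $w(x)\ge e^{-(|s|+1)/L}$ for $|s-x|\le\frac12$, and both signs of $x$.

By (2), $3\kappa\gamma_3\ge2\gamma$. By Lemma 5(i), $\int_0^RtF\le(C_0+5)^2\int_0^\tau tF\le C_1\tau$. Combining with (12),
$$\frac{\mathcal Q(\nu_L)}{\|\Delta\|^2}\ge\int_R^\infty G(t/L)F(t)\,dt-\frac{C_1\tau}L-\delta L,\qquad G(s)=2\gamma e^{-2s}-se^{-s}.\tag{14}$$

**Choice of the scale.** We do not know that $F$ is regularly varying, so we average over $L$. Take $L=K\tau r$, where $K$ is a large constant and $r\ge1$ has density $\gamma r^{-1-\gamma}$. The averaged kernel is
$$H(s)=\int_1^\infty G(s/r)\,\gamma r^{-1-\gamma}dr=\gamma s^{-\gamma}\int_0^sG(t)\,t^{\gamma-1}dt .$$
The function $G$ changes sign once, from positive to negative, and
$$\int_0^\infty G(t)\,t^{\gamma-1}dt=(2^{1-\gamma}-1)\,\Gamma(1+\gamma)>0 .$$
So $H$ is positive everywhere. As $H(0)=2\gamma$, we have $H\ge c$ on $[0,1]$.

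If $K$ is large and $K\tau\le2/\delta$, Lemma 5(iii) gives
$$\int_R^{K\tau}F\ge\frac1{K\tau}\int_R^{K\tau}tF(t)\,dt\ge c-\frac{C_1}K .$$
The average of the integral in (14) is thus at least a constant $c_1>0$ that does not depend on $K$.

By Lemma 5(ii), $\int_R^\infty|G(t/L)|F(t)\,dt\le C(L/\tau)^{1-\theta}$. Since $1-\theta<\gamma$, this justifies the exchange of integrals above. It also lets us cut the average at $r=K'$:
$$\int_1^{K'}\frac{\mathcal Q(\nu_{K\tau r})}{\|\Delta\|^2}\,\gamma r^{-1-\gamma}dr\ge c_1-\frac{C_1}K-CK^{1-\theta}(K')^{1-\theta-\gamma}-KK'\delta\tau .$$
Choose $K$ large, then $K'$ large, and then require $\delta\tau$ to be small. All three choices depend only on $k$, and they make the right side positive. Hence $\mathcal Q(\nu_L)>0$ for some $L$, and part (a) is proved. ∎

## VII. The replica symmetric region

We turn to part (b). Under $\mathbb Q$, changing one check changes the number of variables with a prescribed finite signed neighbourhood by a bounded amount. These counts are therefore exponentially concentrated. By Lemmas 1 and 2, the floppy formula of a uniformly chosen cluster converges locally, in probability, to the signed Poisson tree.

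If $k(k-1)\alpha v<1$, this tree is finite and (3) has a unique solution. The potential is a sum over components, with a bounded contribution per variable. The Bethe formula is exact on each tree component, and the claim follows.

For the other case, let $b$ range over $[-1,1]$. The *block* of the root is the set of variables joined to it by 2-checks alone. Its size $s$ has mean $1/\delta$. Comparison with a critical branching process, together with Markov's inequality, gives $\mathbb P(s>t)\le\min(Ct^{-1/2},1/(\delta t))$.

Unfolding (3) over the block gives
$$h=bS+\sum_a\pm u_a .\tag{15}$$
Here $a$ runs over the checks of size at least three attached to the block, and $S$ is a sum of $s$ pairwise orthogonal signs. Thus $\mathbb E|S|\le\mathbb E\sqrt s\le C\ln(e/\delta)$. By (1), a suitable $C_k$ ensures $T\ge7\,\mathbb E|S|/\delta$.

Cut every branch of the tree just after its $t$-th check of size at least three, and put arbitrary fields on the boundary variables. Let $\bar h_t$ be the supremum of $|h|$ over these fields, and let $d_t$ be the oscillation of $h$. Put
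$$Y_t=\mathbb E\big(1-e^{-2\bar h_t/T}\big),\qquad O_t=\mathbb E\tanh(d_t/2T).$$

We first bound $Y_t$. Directly from the definition of $\boxplus$,
$$1-e^{-2|x\boxplus y|/T}\le\big(1-e^{-2|x|/T}\big)\big(1-e^{-2|y|/T}\big).$$
Let $z=1-\mathbb E\exp(-\frac2T\sum_a\sup|u_a|)$, with the sum of (15) taken at depth $t+1$. Decomposing at the root gives $-\ln(1-z)\le\kappa z+\gamma Y_t^2$. So $z\le\sqrt{2\gamma}\,Y_t$, and
$$Y_{t+1}\le\frac{2\,\mathbb E|S|}T+\frac{Y_t}{\sqrt2}.$$
Hence $\mathbb E\tanh(\bar h_t/T)\le Y_t\le\delta$ for large $t$.

Next, the derivative of $x\mapsto x\boxplus y$ has a modulus that is even and decreases with $|x|$. This map therefore sends an interval of length $2d$ into one of length at most $2(d\boxplus|y|)$. Vary the inputs of each check one at a time, and use the subadditivity of $\tanh$. By (2), for large $t$,
$$O_{t+1}\le\frac1\delta\sum_{j\ge3}(j-1)\gamma_j\,Y_t\,O_t\le\frac{O_t}2 .$$

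The root field thus has a limit $h^b$ that does not depend on the boundary, and its law $P_b$ is the unique solution of (3). Any feasible assignment of the boundary spins is a limit of large fields. Local convergence and the Markov property then give
$$\partial_b\phi_{\mathbf c}\to v\,\mathbb E\tanh(h^b/T)\quad\text{in probability.}\tag{16}$$

It remains to integrate (16), which we do as in [17]. We have $\mathbb E\tanh(|h^b|/T)\le\delta$. So (15) gives
$$\mathbb E|h^b-h^{b'}|\le|b-b'|\,\mathbb E|S|+\tfrac12\mathbb E|h^b-h^{b'}|,$$
and the left side, being finite, is $O(|b-b'|)$.

The first variation of (4) in $P$ vanishes at a solution. Indeed, changing one input of a $j$-check changes the site term and the check term by the same difference of $\chi$, with coefficients $(j-1)\gamma_j$ and $-(j-1)\gamma_j$.

The mixed derivative of either term in two distinct inputs is a spin covariance divided by $T$, and is therefore bounded. Along the segment from $P_b$ to $P_{b'}$, the second variation is thus $O(|b-b'|^2)$. Only the explicit dependence on $b$ remains, and
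$$\frac d{db}\mathcal B(P_b)=\mathbb E\tanh(h^b/T).$$

Finally, the floppy formula has full rank, because its core is empty. At $b=0$ this gives
$$\phi_{\mathbf c}\to vT\ln2\,\Big(1-\sum_j\frac{\gamma_j}j\Big)=v\mathcal B(P_0).$$
Integrating (16) from $0$ to $\pm1$, by bounded convergence, proves part (b). ∎

## VIII. Conclusion and discussion

The cavity computation of the distances between clusters cannot be turned into a theorem for the whole clustered phase, for any $k\ge3$. Its prediction for the typical distance is exact when the floppy formula is subcritical, and it is wrong near $\alpha_d$. For $k=3$, the clustered phase is approximately $0.818<\alpha<0.918$, and the subcritical case covers $\alpha\ge0.84$. We have not tried to optimize the width of the interval where the prediction fails.

Let $T_*(\alpha)$ be the supremum of the temperatures at which no RS solution gives the potential of a typical cluster. As $\varepsilon=\alpha-\alpha_d\to0$, the theorem gives
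$$c\,\varepsilon^{-1/2}\le T_*(\alpha)\le C\,\varepsilon^{-1/2}\ln(1/\varepsilon).$$
Any fixed bias, however weak, therefore invalidates the RS description of the clusters close enough to their birth. The logarithm comes from our use of worst-case boundary conditions, and we expect that it can be removed.

Our results concern typical clusters, that is, the top of the complexity curves. They do not decide whether the extremal distances computed in [1], and hence the $x$-satisfiability threshold, are affected by the same instability. They also leave open the true value of the potential in the unstable region, and the number of steps of replica symmetry breaking needed to describe it.
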